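# The Price of Grouping: Sharp Power Limits for Information Pooling in Two-Sample Sparse Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

The GAP procedure of Xia, Cai and Sun (2020) compares two sparse vectors by cutting an auxiliary statistic into $K$ groups and weighting each group by its non-null odds. Its authors leave open how much power the grouping loses and whether the weights are optimal. We determine both losses asymptotically, with constants, for Gaussian statistics.

Suppose that $k$ of $m$ coordinates differ and that the union support has size at most $s$, where $(\log m)^{12}\le k\le s\le m^{1-c}$. Suppose also that the differences are large enough to be found if the union support were known, and that $K$ and the largest covariance eigenvalue are at most $\log m$. We derive the minimax power of rules that use $K$ interval groups and keep the false discovery proportion away from one. For fixed $K\ge3$, the squared signal length needed for full power is, to first order,
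$$2\log(m/k)+\frac{2\log(m/s)}{\lfloor (K-1)/2\rfloor}.$$
Unrestricted procedures need only the first term. At their boundary, grouping loses no power if and only if $K/\sqrt{\log m}\to\infty$, and it loses all power if $K=o(\sqrt{\log m})$. A nearly linear time procedure with finite-sample false discovery rate control attains these limits.

For a given grouping with known non-null proportions at most $1-\alpha$, where $\alpha$ is the nominal level, we also find the worst-case loss in limiting power of the odds weights as the smallest effect $\tau_0$ grows. It is an explicit constant divided by $\tau_0$. A different formula has a strictly smaller constant, which is the best possible for weights based on group sizes and proportions.

**Keywords:** auxiliary statistic; false discovery rate; minimax power; multiple testing with groups; optimal weights; phase transition.

## 1 Introduction

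Studies that compare gene expression profiles or networks under two conditions often involve two parameter vectors that are both sparse. A coordinate can differ only if at least one of its two values is nonzero. Evidence about the nonzero coordinates can therefore shorten the search for differences. This article asks how much of that evidence survives when it is summarized by a few groups.

We work with two independent normal samples with mean vectors $\boldsymbol\beta_1,\boldsymbol\beta_2\in\mathbb R^m$ and known marginal variances. The hypotheses are $H_{0,i}:\beta_{i,1}=\beta_{i,2}$ for $1\le i\le m$. Xia, Cai and Sun (2020) transform the two standardized sample means of coordinate $i$ orthogonally into a primary statistic $T_i$ and an auxiliary statistic $S_i$. Then
$$X_i=(T_i,S_i)\sim N(\mu_i,I_2),\qquad \mu_i=(\tau_i,\sigma_i).\tag{1.1}$$
Here $\tau_i=0$ exactly when $H_{0,i}$ holds, and $\mu_i=0$ exactly when $i$ lies outside the union of the two supports. With $n$ observations per sample and unit variances, $|\mu_i|^2=n(\beta_{i,1}^2+\beta_{i,2}^2)$.

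### 1.1 Grouped rules for two sparse objects

Let $\mathcal H_0$ and $\mathcal H_1$ index the true and false nulls, and put $k=|\mathcal H_1|$. We call the members of $\mathcal H_1$ signals. For a rule $\delta\in\{0,1\}^m$, the false discovery proportion, false discovery rate and power are
$$\mathrm{FDP}_\delta=\frac{\sum_{i\in\mathcal H_0}\delta_i}{1\vee\sum_i\delta_i},\qquad \mathrm{FDR}_\delta=\mathbb E\,\mathrm{FDP}_\delta,\qquad \Psi_\delta=\frac1k\,\mathbb E\sum_{i\in\mathcal H_1}\delta_i .$$
Throughout, $\ell=16+\lceil\log m\rceil$.

**Definition 1.** A *$K$-group rule* chooses at most $K-1$ cut points $\lambda_j\in[-\ell,\ell]$, which divide the line into groups $(\lambda_{j-1},\lambda_j]$. It also chooses one acceptance interval for each group. It rejects $H_{0,i}$ when $T_i$ is outside the acceptance interval of the group containing $S_i$. All these choices may depend on the data and on the true parameters.

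GAP is a $K$-group rule, whatever grid and weights it uses. The procedure of Benjamini and Hochberg (1995), denoted BH, has $K=1$. The uncorrelated screening method of Liu (2014) splits on $|S_i|$ and so uses three intervals.

### 1.2 Two questions about GAP

Xia, Cai and Sun prove that GAP is asymptotically at least as powerful as BH, and they recommend $K=3$ or $4$. Their discussion leaves two questions open. The first is the tradeoff between grouping, computation and estimation. The second is whether their weights are optimal.

In the models studied here, the two questions have very different answers. A shortage of groups can reduce the power from nearly one to nearly zero, and no choice of weights repairs this. Using more groups is cheap to compute and requires no estimates of non-null proportions. By contrast, the odds weights lose only $O(1/\tau_0)$ in limiting power when the true proportions are used, these proportions are at most $1-\alpha$, and every effect is at least $\tau_0$.

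### 1.3 Our Contributions

Optimal weights for a given grouping were characterized by Roquain and van de Wiel (2009) and learned from data by Durand (2019). Cai and Sun (2009) treat known groups through local false discovery rates. Continuous covariates are handled by CARS (Cai, Sun and Wang, 2019), by cross-weighting (Ignatiadis and Huber, 2021) and by Cao, Chen and Zhang (2022). To our knowledge, none of these works gives a lower bound on the power lost by every rule with $K$ groups. Theorem 2 identifies the best such power at each configuration with sufficiently many and sufficiently large effects. Theorem 3 evaluates its minimum over sparse configurations.

Without an auxiliary statistic, the signal boundary for sparse multiple testing was studied by Arias-Castro and Chen (2017) and Rabinovich et al. (2020). Abraham, Castillo and Roquain (2024) found its sharp form: at effect size $\sqrt{2\log(m/k)}+b$, the limiting power is $\Phi(b)$. This is the closest precedent for Theorem 3. When the same condition is placed on the length of $\mu_i$, we show that $K$ groups replace $\Phi(b)$ by
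$$\int_0^1\Phi(b-w/x)\,dw,\qquad x=\lim\frac{K\sqrt{2\log(m/k)}}{2\log(m/s)}.\tag{1.2}$$

Odds weights go back to Hu, Zhao and Zhou (2010), who normalize them differently from GAP. Both papers compare their procedure with BH. Roeder and Wasserman (2009) observed that power is fairly insensitive to errors in the weights. Theorem 4 compares the weights of GAP with the best weights, gives the sharp worst-case gap, and identifies a minimax replacement.

### 1.4 Notation and Definitions

We write $\phi$, $\Phi$ and $\bar\Phi$ for the standard normal density, distribution function and upper tail. The variables $Z,Z'$ are independent standard normals. The p-values are $p_i=2\bar\Phi(|T_i|)$, the norm $|\cdot|$ is Euclidean, and $x_+=\max(x,0)$.

The *grid* consists of the multiples of $h=\ell^{-2}$ in $[-\ell,\ell]$. A *grid interval* is a nonempty interval $(x,x']\cap\mathbb R$ whose endpoints are grid points or infinite. There are $J\le3\ell^6$ grid intervals. Let $\mathfrak P_K$ be the set of partitions of $\mathbb R$ into at most $K$ of them. The observed and expected sizes of an interval $I$ are
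$$m_I=\#\{i:S_i\in I\},\qquad M(I)=\mathbb E\,m_I .$$

### 1.5 Organization of the Paper

Section 2 describes the procedure that attains our bounds. Section 3 gives the limits of grouping, and Section 4 the limits of weighting. Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Balanced Grouping: A Procedure for Any Number of Groups

### 2.1 The Procedure

Fix $\alpha\in(0,1)$ and $K$, and put $\alpha_0=\alpha/(8\ell^8)$. The balanced grouping procedure, denoted BG, keeps the three steps of GAP. It gives every large group nearly the same allowance of false discoveries.

**Step 1 (Grouping).** Take every $\mathcal P\in\mathfrak P_K$ as a candidate.

**Step 2 (Adjusting).** For each candidate and each $r\in\{1,\dots,m\}$, let
$$\mathcal R(\mathcal P,r)=\bigcup_{I\in\mathcal P}\Big\{i:\ S_i\in I,\ \ p_i\le\frac{\alpha_0r}{m_I+1/\alpha_0}\Big\}.$$

**Step 3 (Pooling).** Let $\hat r$ be the largest $r$ such that $|\mathcal R(\mathcal P,r)|\ge r$ for some candidate $\mathcal P$. Reject $\mathcal R(\mathcal P,\hat r)$ for the first such candidate in a fixed order. If no such $r$ exists, put $\hat r=0$ and reject nothing.

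BG is a $K$-group rule. It makes exactly $\hat r$ rejections, because $\mathcal R(\mathcal P,r)$ increases with $r$ and $\hat r$ is maximal.

**Remark 1.** The candidates need not be enumerated. For fixed $r$, the number $|\mathcal R(\mathcal P,r)|$ is a sum of one count for each interval of $\mathcal P$. Dynamic programming over the last cut point maximizes this sum in $O(KJ)$ steps. After sorting the p-values, all counts can be tabulated in $O(mJ)$ steps. For $K\le\ell$, the total cost is $O(m\log^7m)$.

### 2.2 Some Insights on Why Groups Are Costly

This subsection is informal. Let $s$ bound the size of the union support, and put
$$u=\sqrt{2\log(m/k)},\qquad v=\sqrt{2\log(s/k)},\qquad L=u^2-v^2=2\log(m/s).\tag{2.1}$$
Coordinates with $\mu_i=0$ greatly outnumber the signals inside the disc $T^2+S^2<u^2$. Nulls in the union support can do the same in the strip $|T|<v$. A good rule rejects outside both sets.

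A grouped rule must enclose the disc in a staircase. In the coordinates $(T^2,S^2)$ the circle becomes a line of slope $-1$. For each sign of $S$, the part of this line outside the strip spans a range of length $L$ in $S^2$. With $K$ groups, a typical step therefore has length $2L/K$.

A point is rejected only if its excess $T^2+S^2-u^2$ is at least its distance, in $S^2$, from the inner end of its step. The excess of a signal near the circle is of order $u$. Hence $K$ must be of order $L/u$ at least.

## 3 Theoretical Limits of Grouping

We use the following conditions.

(B1) **Gaussian Pairs:** $X_1,\dots,X_m$ are jointly Gaussian with marginals (1.1).

(B2) **Dependency:** The largest eigenvalue of their $2m\times2m$ covariance matrix is at most $\ell$.

(B3) **Sizes:** $k\ge(\log m)^{12}$ and $1\le K\le\ell$.

In the two-sample model, the eigenvalue in (B2) is the larger of the top eigenvalues of the two correlation matrices. The two matrices may differ.

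**Theorem 1.** *Under (B1) and (B2), $\mathrm{FDR}_{\rm BG}\le\alpha/\ell$ for all $m$, $K$ and $\mu$.*

In particular, BG controls the FDR at level $\alpha$, and its FDP tends to zero in probability. To describe its power, define
$$y_I=2\Big(\log\frac{M(I)}k\Big)_+,\qquad \Psi(\mathcal P)=\frac1k\sum_{i\in\mathcal H_1}\sum_{I\in\mathcal P}\mathbb P(S_i\in I,\ T_i^2\ge y_I),$$
and let $\Psi_K^*(\mu)=\max_{\mathcal P\in\mathfrak P_K}\Psi(\mathcal P)$. This number depends on the means but not on the correlations.

**Theorem 2.** *Fix $\alpha,\gamma\in(0,1)$ and let $m\to\infty$. Assume (B1)–(B3) and $\min_{i\in\mathcal H_1}|\tau_i|/\log\ell\to\infty$. Then:*

*(a) Every $K$-group rule $\delta$ satisfies $\Psi_\delta\le\Psi_K^*(\mu)+\mathbb P(\mathrm{FDP}_\delta>\gamma)+o(1)$.*

*(b) $\Psi_{\rm BG}\ge\Psi_K^*(\mu)-o(1)$.*

*The remainders depend only on $m,\alpha,\gamma$ and a lower bound for $\min_{i\in\mathcal H_1}|\tau_i|$.*

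**Remark 2.** An FDP guarantee of the form given in Theorem 1 of Xia, Cai and Sun makes the probability in (a) vanish for $\gamma>\alpha$. For a rule known only to have FDR at most $\alpha$, that probability is at most $\alpha/\gamma$. Subject to the FDP constraint, Theorem 2 shows that knowledge of the true parameters would not help, asymptotically, in choosing cut points or weights.

We now evaluate the worst case. With $u,v,L$ as in (2.1), let $\Theta(A)$ contain all $\mu$ that have exactly $k$ signals, have at most $s$ nonzero pairs $\mu_i$, and satisfy
$$|\mu_i|^2\ge u^2+A,\qquad |\tau_i|\ge v+\sqrt u\qquad(i\in\mathcal H_1).\tag{3.1}$$
The first requirement separates the signals from the zero coordinates. The second makes them detectable among $s$ known candidates; its margin $\sqrt u$ is of smaller order than $u$.

**Theorem 3.** *Fix $\alpha,\gamma\in(0,1)$ and $c>0$. Assume (B1)–(B3) and $k\le s\le m^{1-c}$, and let $m\to\infty$. Define $V_K$ in the following two cases.*

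*(i) If $A=o(\log m)$, let*
$$V_K=\mathbb E\min\Big\{1,\ \frac{K(A+2uZ)_+}{2L}\Big\}.$$

*(ii) If $L/A\to\xi$ for a finite positive non-integer $\xi$, let*
$$V_K=\min\Big\{1,\ \frac{K-1}{2\lceil\xi\rceil}\Big\}.$$

*In either case $\inf_{\mu\in\Theta(A)}\Psi_K^*(\mu)=V_K+o(1)$. Consequently, there is one configuration in $\Theta(A)$ at which every $K$-group rule satisfies*
$$\Psi_\delta\le V_K+\mathbb P(\mathrm{FDP}_\delta>\gamma)+o(1).$$
*Conversely, BG has power at least $V_K-o(1)$ uniformly over $\Theta(A)$, without knowing $k$, $s$, $A$ or the correlations.*

The benchmark for unrestricted procedures is the lower bound of Abraham, Castillo and Roquain (2024). We restate it for our setting and include a short proof.

**Proposition 1.** *In case (i) of Theorem 3, suppose the pairs $X_i$ are independent. For every procedure $\delta$ computed from them, there is a $\mu\in\Theta(A)$ at which*
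$$\Psi_\delta\le\Phi\{A/(2u)\}+\mathbb P(\mathrm{FDP}_\delta>\gamma)+o(1).$$

**Example 1 (the sharp boundary).** Let $A=2ub$ with $b$ fixed, and suppose $Ku/L\to x$. Then $V_K$ converges to (1.2), read as $0$ if $x=0$ and as $\Phi(b)$ if $x=\infty$. Since $L/u\asymp\sqrt{\log m}$, grouped rules reach the unrestricted optimum if and only if $K/\sqrt{\log m}\to\infty$. For $b=0$ that optimum is $0.5$, while $x=1/2,1,4$ give $0.195$, $0.316$ and $0.450$.

If instead $b\to\infty$ with $b=o(u)$, then every fixed $K$ has minimax power tending to zero. In the same setting, BG with $K=\ell$ has power tending to one.

**Example 2 (three or four groups).** Fix $K\ge3$. By case (ii), the first-order threshold for uniformly full power is $A=L/\lfloor(K-1)/2\rfloor$. Take $s=k$, equal sample sizes and unit variances. For $K=3$ or $4$ the threshold is
$$n(\beta_{i,1}^2+\beta_{i,2}^2)=4\log(m/k).$$
It falls to $2\log(m/k)$ as $K\to\infty$. Thus three or four groups double the required sample size in the worst case.

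**Remark 3.** The proof of case (i) gives an explicit design when $s$ is known. Space the cut points equally in $S^2$, with a random shift, so that group sizes decrease roughly geometrically. Then run weighted BH at level $\alpha$ with weights $m/(Km_I)$. For independent pairs this controls the FDR, by conditioning on the $S_i$ and applying Genovese, Roeder and Wasserman (2006). Its thresholds exceed those of Step 2, so the proofs in Sections A.3 and A.4 show that its power is at least $V_K-o(1)$.

## 4 Theoretical Limits of Weighting

We now hold the grouping fixed. As in the supplement of Xia, Cai and Sun, we study the limit of many independent tests and treat the non-null proportions as known.

A *grouped model* has finitely many groups. Group $g$ contains a fraction $a_g>0$ of the tests, of which a proportion $\pi_g>0$ are signals. Its null p-values are uniform. Its signals have $T\sim N(\tau,1)$, with $\tau$ drawn from a distribution that may depend on $g$. Let $F_g$ be the distribution function of their p-values. Model (1.1) has this form when the $\mu_i$ are i.i.d. and the cut points are fixed.

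Let $\mathcal M(\tau_0,\bar\pi)$ contain all grouped models with $\pi_g\le\bar\pi$ and $|\tau|\ge\tau_0$. The number of groups and the degree of sparsity are unrestricted.

For weights $w_g\ge0$ with $\sum_ga_gw_g=1$, let $\rho$ be the largest number in $[0,1]$ such that
$$\rho\le\sum_ga_g\{(1-\pi_g)\theta_g+\pi_gF_g(\theta_g)\},\qquad\theta_g=\min(1,\alpha\rho w_g).\tag{4.1}$$
The $\theta_g$ are the usual limiting thresholds of weighted BH; see Roquain and van de Wiel (2009). The limiting power and the regret are
$$\Psi_\infty(w)=\sum_gq_gF_g(\theta_g),\qquad \mathrm{Reg}(w)=\sup_{w'}\Psi_\infty(w')-\Psi_\infty(w),$$
where $q_g=a_g\pi_g/\sum_ja_j\pi_j$ is the share of the signals in group $g$. The competitor $w'$ may use the unknown distributions $F_g$.

We compare the weights of GAP with a second formula:
$$w^{\rm odds}_g\propto\frac{\pi_g}{1-\pi_g},\qquad w^\dagger_g\propto\frac{\pi_g}{1-\alpha+\alpha\pi_g}.$$
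For $B\ge1$, put
$$C(B)=\max_{0<q\le1}q\log\Big\{1+\frac{B(1-q)}q\Big\}.$$
This function is strictly increasing, and $C(1)=1/e$.

**Theorem 4.** *Fix $\alpha\in(0,1)$ and $0<\bar\pi\le1-\alpha$. Put $B=1+\bar\pi/\{(1-\alpha)(1-\bar\pi)\}$ and $\eta=\phi(0)/\tau_0$. As $\tau_0\to\infty$, with suprema taken over $\mathcal M(\tau_0,\bar\pi)$:*

*(a) $\sup\mathrm{Reg}(w^{\rm odds})=\{C(B)+o(1)\}\,\eta$.*

*(b) $\sup\mathrm{Reg}(w^\dagger)=\{1/e+o(1)\}\,\eta$.*

*(c) Any weights that are a function of $\alpha,\tau_0,\bar\pi$ and the pairs $(a_g,\pi_g)$ alone satisfy $\sup\mathrm{Reg}(w)\ge\{1/e-o(1)\}\,\eta$.*

**Remark 4.** The odds weights have the minimax order but not the minimax constant. For $\alpha=0.05$, their constant is about $0.56$ when $\bar\pi=0.5$ and about $1.63$ when $\bar\pi=0.95$, against $1/e\approx0.37$. They give too much weight to groups that consist mostly of signals. With $w^\dagger$, full knowledge of the effect sizes can add at most about $0.147/\tau_0$ to the power, for large $\tau_0$.

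## 5 Discussion

In the settings above, the main room for improving GAP lies in the number of groups. Reweighting a given grouping has a vanishing effect for large signals. Adding groups can move the worst-case power from zero to one.

The results have three limitations. First, Theorem 3 is a worst-case statement, and its hard configurations have signals in several directions of the $(\tau,\sigma)$ plane. Fewer groups may suffice when the signals are concentrated, a case covered by Theorem 2. Second, the power results are asymptotic, and the remainders in Section 3 decay slowly. The factor $\alpha_0$ makes BG very conservative at realistic sizes. It serves to prove attainability, and we make no numerical claims for it. Third, Theorem 4 concerns a given grouping with true proportions. It does not account for GAP's estimation of those proportions or its search over cut points.

## Appendix: Proofs

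### A.1 Technical Lemmas

The first lemma is a known extension of Gebelein's inequality. We include the standard Wiener chaos argument.

**Lemma 1.** *Under (B1) and (B2), let $W=\sum_i1(X_i\in E_i)$ for fixed Borel sets $E_i$, possibly empty. Then $\mathrm{Var}\,W\le\ell\,\mathbb EW$.*

**Proof.** Write $X_i=\mu_i+\Gamma_i\mathbf g$, with $\mathbf g$ a standard Gaussian vector. Since $\Gamma_i\Gamma_i^\top=I_2$, each $P_i=\Gamma_i^\top\Gamma_i$ is an orthogonal projection. Condition (B2) gives $\sum_iP_i\preceq\ell I$.

Identify the $n$th Wiener chaos with the symmetric $n$-tensors. For $n\ge1$, conditional expectation given $X_i$ acts there as $P_i^{\otimes n}\preceq P_i\otimes I^{\otimes(n-1)}$. Summing over $i$ and $n$ yields $\sum_i\mathrm{Var}\,\mathbb E(W\mid X_i)\le\ell\,\mathrm{Var}\,W$. By the Cauchy–Schwarz inequality,
$$\mathrm{Var}\,W=\sum_i\mathrm{Cov}\{\mathbb E(W\mid X_i),1(X_i\in E_i)\}\le(\ell\,\mathrm{Var}\,W)^{1/2}(\mathbb EW)^{1/2}.\qquad∎$$

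**Lemma 2.** *Suppose $\tau_*=\min_{i\in\mathcal H_1}|\tau_i|$ satisfies $\tau_*/\log\ell\to\infty$. For each constant $c_1$, replacing every $y_I$ by $y_I\pm c_1\log\ell$ changes $\Psi(\mathcal P)$ by $o(1)$, uniformly in $\mathcal P$.*

**Proof.** The density of $|T_i|$ is less than one. Hence, for every signal $i$ and every real $y$,
$$\mathbb P(y\le T_i^2\le y+c_1\log\ell)\le\bar\Phi(\tau_*/2)+c_1\log\ell/\tau_* .$$
Multiply by $\mathbb P(S_i\in I)$, use the independence of $T_i$ and $S_i$, and sum over $I$. ∎

**Lemma 3.** *Suppose at most $s$ of the $\mu_i$ are nonzero, where $k\le s\le m/2$. Let $\lambda_I$ be the point nearest zero in the closure of a grid interval $I$. For large $m$,*
$$u^2-\lambda_I^2-5\log\ell\ \le\ y_I\ \le\ \max(u^2-\lambda_I^2,v^2)+2 .$$

**Proof.** The upper bound follows from $M(I)\le me^{-\lambda_I^2/2}+s$. For the lower bound, $I$ contains an interval of length $h$ adjacent to $\lambda_I$, and $|\lambda_I|h\le1/\ell$. Therefore
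$$M(I)\ge(m/2)\,h\,\phi(|\lambda_I|+h)\ge m\ell^{-2}e^{-\lambda_I^2/2}/6.\qquad∎$$

### A.2 Proof of Theorem 1

Let $\mathcal E$ be the event that $m_I+1/\alpha_0\ge M(I)/2$ for every grid interval. By Lemma 1 and Chebyshev's inequality,
$$\mathbb P(\mathcal E^c)\le\sum_I\frac{\ell M(I)}{\{M(I)/2+1/\alpha_0\}^2}\le\frac{J\ell\alpha_0}2 .$$

On $\mathcal E$ we use the harmonic bound of Benjamini and Yekutieli (2001), in the self-consistent form of Blanchard and Roquain (2008). Whichever partition is selected,
$$\mathrm{FDP}_{\rm BG}\,1_{\mathcal E}\le\sum_I\sum_{i\in\mathcal H_0}1(S_i\in I)\max_{1\le r\le m}\frac{1\{p_i\le2\alpha_0r/M(I)\}}r,$$
where the outer sum runs over all grid intervals. A null $p_i$ is uniform and independent of $S_i$. The maximum therefore has conditional mean at most
$$\frac{2\alpha_0}{M(I)}\sum_{r=1}^m\frac1r\le\frac{2\alpha_0\ell}{M(I)}.$$
It follows that $\mathrm{FDR}_{\rm BG}\le2J\ell\alpha_0+J\ell\alpha_0/2\le7.5\,\ell^7\alpha_0\le\alpha/\ell$. ∎

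### A.3 Proof of Theorem 2

We prove (a) in three steps and then turn to (b).

**Step 1: Each tail contains many nulls.** For a grid interval $I$ with finite right endpoint $x$, let $I'=I\setminus(x-h,x]$. If $I$ is unbounded above, let $I'=I$. We claim that
$$M(I)\le3M(I')+1\quad\text{whenever }I'\ne\emptyset.\tag{A.1}$$
Only finite $x$ needs proof, and then $I'$ contains $(x-2h,x-h]$. If $|\sigma_i-x|\le\ell$, the density of $S_i$ at a point of $(x-h,x]$ is at most twice its value at the point $h$ to the left. Otherwise $\mathbb P\{S_i\in(x-h,x]\}\le1/m$. Summing over $i$ proves (A.1).

Put $t_I=(y_I-6\log\ell)_+^{1/2}$. Suppose $I'\neq\emptyset$ and $t_I>0$. Then $M(I)=ke^{y_I/2}>k\ell^3$, so the expected number of nulls in $I'$ is at least $M(I')-k\ge M(I)/4$. Use $\bar\Phi(t)\ge\phi(t)/(1+t)$ and $t_I\le\sqrt{2\ell}$. For large $m$, the expected number of nulls with $S_i\in I'$ and $T_i\ge t_I$ is at least
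$$\frac{k\ell^3\phi(0)}{4(1+\sqrt{2\ell})}\ge2k\ell .$$
The same holds for $T_i\le-t_I$. By Lemma 1, all these counts are at least $k\ell$, except with probability at most $4J/k=o(1)$.

**Step 2: Signal counts concentrate.** Let
$$W_I=\#\{i\in\mathcal H_1:S_i\in I,\ T_i^2\ge y_I-6\log\ell\}.$$
Consider also the number of signals in each strip $(x-h,x]$ with $x$ on the grid. Its mean is at most $k/\ell^2$. There are at most $2J$ counts of these two kinds, and each has variance at most $k\ell$. Except with probability $2J\ell^5/k=o(1)$, none exceeds its mean by more than $k/\ell^2$.

**Step 3: Reduction to a grid partition.** Work on the events of Steps 1 and 2, which do not depend on the rule. Suppose $\mathrm{FDP}_\delta\le\gamma$. Then $\delta$ rejects at most $k\gamma/(1-\gamma)<k\ell$ nulls.

Round its cut points up to the grid, obtaining some $\mathcal P\in\mathfrak P_K$. For each $I\in\mathcal P$, the set $I'$ lies inside one original group. If $I'\ne\emptyset$ and $t_I>0$, the acceptance interval of that group must contain $[-t_I,t_I]$. Otherwise it would miss one of the two tails in Step 1 entirely, and at least $k\ell$ nulls would be rejected.

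Every rejected signal is therefore counted by some $W_I$ with $I\in\mathcal P$, or lies in one of at most $K-1$ strips. The number of rejected signals is at most
$$\max_{\mathcal P\in\mathfrak P_K}\sum_{I\in\mathcal P}\mathbb EW_I+\frac{3Kk}{\ell^2}\le k\{\Psi_K^*(\mu)+o(1)\},$$
by Lemma 2. This proves (a).

**Proof of (b).** Fix a partition $\mathcal P$ attaining $\Psi_K^*(\mu)$, and put $r_0=\lceil k/\ell\rceil$. By Lemma 1, with probability $1-o(1)$ we have $m_I\le2M(I)+k$ for all $I\in\mathcal P$. Also $1/\alpha_0\le k$ for large $m$. On this event,
$$\frac{\alpha_0r_0}{m_I+1/\alpha_0}\ge\frac{\alpha_0}{4\ell}\,e^{-y_I/2}.$$

Let $W$ count the signals with $T_i^2\ge y_I+2\log(4\ell/\alpha_0)$, where $I\in\mathcal P$ contains $S_i$. Since $p_i\le e^{-T_i^2/2}$, all of them belong to $\mathcal R(\mathcal P,r_0)$. If $W\ge r_0$, then $|\mathcal R(\mathcal P,W)|\ge W$, and so $\hat r\ge W$. In either case $\min(\hat r,k)\ge W-r_0$.

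The number of true discoveries is $\hat r(1-\mathrm{FDP}_{\rm BG})\ge\min(\hat r,k)-k\,\mathrm{FDP}_{\rm BG}$. Taking expectations and applying Theorem 1 and Lemma 2 gives
$$\Psi_{\rm BG}\ge\mathbb EW/k-o(1)=\Psi_K^*(\mu)-o(1).\qquad∎$$

### A.4 Proof of Theorem 3

We have $u^2\asymp L\asymp\log m$ and $\sqrt u/\log\ell\to\infty$. Thus Theorem 2 applies uniformly over $\Theta(A)$, and it suffices to evaluate $\inf\Psi_K^*$. Put $\varrho=(u^2+A)^{1/2}$.

Say that a partition *captures* $X=(T,S)$ if $T^2\ge y_I$ for the interval $I$ containing $S$. Lemma 3 has two consequences. First, capture implies
$$0\le S^2-\lambda_I^2\le|X|^2-u^2+5\log\ell.\tag{A.2}$$
Second, let $0\le\lambda\le\ell$ and $\lambda<|S|$. Suppose that $\lambda=0$, or that the partition has a cut point at $\mathrm{sign}(S)\lambda$ rounded toward zero to the grid. Then $\lambda_I^2\ge\lambda^2-1$, so
$$y_I\le\max(u^2-\lambda^2,v^2)+3.\tag{A.3}$$

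Now let $i$ be a signal of any configuration in $\Theta(A)$. Let $Z_i\sim N(0,1)$ be the component of $X_i-\mu_i$ along $\mu_i$. By (3.1), uniformly in $i$,
$$|X_i|^2\ge(\varrho+Z_i)_+^2\ge u^2+A+2\varrho Z_i,\qquad\mathbb P(T_i^2\ge v^2+3)\to1.\tag{A.4}$$

In case (i), we shall use that $V_K$ changes by $o(1)$ when $Z$ is replaced by $Z+o(1)$, or when $K$ is replaced by $(1+o(1))(K+O(1))$. The first claim holds because a vanishing shift of $Z$ vanishes in total variation. The second holds because $\mathbb E(A+2uZ)_+=o(L)$. Also $\varrho/u\to1$ in this case.

**Step 1: A good partition in case (i).** If $K\le4$, then $V_K=o(1)$ and there is nothing to prove. Otherwise put $N=\lfloor(K-1)/2\rfloor$ and $\Delta=L/(N-1)$. We use the standard device of a randomly shifted grid. Draw $U$ uniformly from $(0,1)$, and take the $2N$ cut points
$$\pm\{(j+U)\Delta\}^{1/2},\qquad0\le j\le N-1,$$
rounded toward zero.

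Let $U_i$ be the fractional part of $S_i^2/\Delta-U$. It is uniform and independent of $X_i$. Apply (A.3) with the largest positive unrounded cut point $\lambda$ below $|S_i|$, taking $\lambda=0$ if there is none. Almost surely, either $\lambda^2\ge S_i^2-\Delta U_i$ or $\lambda^2\ge L$. Hence
$$y_I\le\max(u^2-S_i^2+\Delta U_i,\ v^2)+3 .$$
By (A.4), signal $i$ is captured with probability at least
$$\mathbb P(\Delta U_i\le A+2\varrho Z_i-3)-o(1)=\mathbb E\min\Big\{1,\frac{(N-1)(A+2\varrho Z-3)_+}L\Big\}-o(1).$$
Since $2(N-1)\ge K-4$, this is at least $V_K-o(1)$. The best partition is at least as good as the average over $U$. Thus $\Psi_K^*(\mu)\ge V_K-o(1)$ throughout $\Theta(A)$.

**Step 2: A hard configuration in case (i).** Put $L'=\varrho^2-(v+\sqrt u)^2=(1+o(1))L$. For $1\le i\le k$, define $\mu_i$ by
$$\sigma_i|\sigma_i|=z_i:=\frac{2i-k-1}k\,L',\qquad\tau_i=(\varrho^2-\sigma_i^2)^{1/2}.$$
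Set all other means to zero. This configuration belongs to $\Theta(A)$. Write $\mu_i=\varrho(\cos\omega_i,\sin\omega_i)$ with $|\omega_i|<\pi/2$.

The quantity $\Psi(\mathcal P)$ involves only marginal laws. In computing it, we may therefore give all signals the same radial noise $Z$ and the same tangential noise $Z'$. Let $(R,\zeta)$ be the polar coordinates of $(\varrho+Z,Z')$. Then
$$X_i=R\,(\cos(\omega_i+\zeta),\ \sin(\omega_i+\zeta)).$$
Fix $\epsilon\in(0,1/2)$, and condition on values with $|Z|,|Z'|\le1/\epsilon$. Uniformly over these values, $R/\varrho\to1$, $\zeta\to0$, and
$$D:=R^2-u^2+5\log\ell=A+2u\{Z+o(1)\}.$$

Call $i$ *regular* if $\epsilon L'\le|z_i|\le(1-\epsilon)L'$. All but a fraction $2\epsilon+o(1)$ of the signals are regular. On this range, $|\sin2\omega|$ is bounded away from zero. The map from $z=\varrho^2\sin\omega\,|\sin\omega|$ to $S|S|$ therefore preserves signs for large $m$, and its derivative is
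$$\frac{R^2\,|\sin2(\omega+\zeta)|}{\varrho^2\,|\sin2\omega|}=1+o(1).$$
So, on each side of zero, consecutive regular values of $S_i|S_i|$ are $(1+o(1))\,2L/k$ apart.

Take any $\mathcal P\in\mathfrak P_K$. By (A.2), the captured values of $S_i|S_i|$ lie in at most $K+1$ intervals of length $D_+$, each on one side of zero. The extra interval arises from the group containing zero. The captured fraction is thus at most
$$2\epsilon+\frac{K+1}k+o(1)+\min\Big\{1,\ (1+o(1))\frac{(K+1)D_+}{2L}\Big\}.$$
Integrating over $(Z,Z')$ gives $\Psi_K^*(\mu)\le V_K+2\epsilon+4\bar\Phi(1/\epsilon)+o(1)$. Letting $\epsilon\to0$ completes case (i).

**Step 3: A good partition in case (ii).** Put $N=\lceil\xi\rceil$ and $\Delta=L/N$. Since $\xi<N$, the difference $A-\Delta$ is positive and of order $\log m$. By (A.4), each signal satisfies
$$|X_i|^2\ge u^2+\Delta+3,\qquad T_i^2\ge v^2+3\tag{A.5}$$
with probability $1-o(1)$.

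From the $2N$ points $\pm(j\Delta)^{1/2}$, $1\le j\le N$, select $\min(K-1,2N)$ uniformly at random. Round them toward zero and use them as cut points. Consider a signal satisfying (A.5), and let $j\le N$ be the largest integer with $j\Delta<S_i^2$. Either $j\Delta\ge S_i^2-\Delta$ or $j\Delta=L$.

By (A.3), the signal is captured if $j=0$ or if the point $\mathrm{sign}(S_i)(j\Delta)^{1/2}$ was selected. Each point is selected with probability $V_K$. Hence $\Psi_K^*(\mu)\ge V_K-o(1)$ throughout $\Theta(A)$.

**Step 4: A hard configuration in case (ii).** Since $N<\xi+1$, there is an $\epsilon>0$ with $N(1+\epsilon)<\xi+1-\epsilon$. Divide the signals as evenly as possible among the $2N$ locations
$$|\mu_i|=\varrho,\qquad\tau_i>0,\qquad\sigma_i|\sigma_i|=\pm j(1+\epsilon)A,\quad1\le j\le N.$$
Set the other means to zero. For large $m$ we have $\tau_i^2\ge v^2+\epsilon A\ge(v+\sqrt u)^2$, so this configuration belongs to $\Theta(A)$.

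Each signal has $|X_i-\mu_i|\le\sqrt u$ with probability $1-o(1)$. On that event, (A.2) shows that capture requires
$$-o(A)\le\sigma_i^2-\lambda_I^2\le A+o(A).$$
Thus $\lambda_I$ is a nonzero cut point with the sign of $\sigma_i$. The values of $\sigma_i^2$ are $(1+\epsilon)A$ apart, so each cut point serves at most one location. There are at most $K-1$ cut points. Therefore $\Psi_K^*(\mu)\le V_K+o(1)$. ∎

### A.5 Proof of Proposition 1

Form $k$ disjoint blocks of $\lfloor m/k\rfloor$ indices. Independently in each block, give one uniformly chosen index the mean $(\varrho,0)$, where $\varrho=(u^2+A)^{1/2}$. All other means are zero. For large $m$, every such configuration belongs to $\Theta(A)$.

Fix an integer $j$. Within a block, the posterior probability that $i$ is the signal increases with $T_i$. It is therefore at most $1/j$ when $T_i$ is not among the $j$ largest values of the block.

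The event $\mathrm{FDP}_\delta\le\gamma$ implies the observable event that there are at most $k/(1-\gamma)$ rejections. On the latter event, the posterior expected number of true discoveries outside the top $j$ of their blocks is at most $k/\{j(1-\gamma)\}$.

The $j$th largest null statistic of a block is $u+o_{\mathbb P}(1)$. So the signal is in the top $j$ with probability $\Phi(\varrho-u)+o(1)=\Phi\{A/(2u)\}+o(1)$. The prior average of $\Psi_\delta-\mathbb P(\mathrm{FDP}_\delta>\gamma)$ is thus at most
$$\Phi\{A/(2u)\}+\frac1{j(1-\gamma)}+o(1).$$
Let $j\to\infty$ slowly, and choose a configuration whose value does not exceed the average. ∎

### A.6 Proof of Theorem 4

**Step 1: Feasible thresholds.** Put $d_g=(1-\alpha+\alpha\pi_g)/\pi_g\ge1$ and $P(\theta)=\sum_gq_gF_g(\theta_g)$. Call a vector $\theta$ with entries in $[0,1]$ *feasible* if
$$\sum_gq_gd_g\theta_g\le\alpha P(\theta).\tag{A.6}$$
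This is equivalent to $\sum_ga_g\theta_g\le\alpha\sum_ga_g\{(1-\pi_g)\theta_g+\pi_gF_g(\theta_g)\}$. By (4.1), the thresholds of any weights are feasible. Conversely, if a feasible $\theta$ is proportional to $w$, then $\rho=\sum_ga_g\theta_g/\alpha$ satisfies the inequality in (4.1). In that case $\Psi_\infty(w)\ge P(\theta)$.

Both weight formulas have the form $w_g\propto b_g/d_g$. For the odds weights,
$$b_g=1+\frac{\pi_g}{(1-\alpha)(1-\pi_g)}\in[1,B].$$
For $w^\dagger$ we have $b_g=1$, and we read $B$ as $1$ in Step 3. In both cases $\alpha b_g/d_g\le1$. For the odds weights this uses $\pi_g\le1-\alpha$.

**Step 2: Sensitivity of power to a threshold.** Let $f_g$ be the density of $|T|$ for the signals of group $g$. For $\theta=2\bar\Phi(t)$,
$$\theta F_g'(\theta)=f_g(t)\,\bar\Phi(t)/\phi(t)\le f_g(t)\min(2,1/t).$$
For $t\ge\tau_0-\sqrt{\tau_0}$, use $f_g(t)\le\phi(0)+\phi(\tau_0)$. For smaller $t$, use $f_g(t)\le2\phi(\sqrt{\tau_0})$. Uniformly over the class, this gives
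$$\theta F_g'(\theta)\le\eta',\qquad\eta'=(1+o(1))\eta.\tag{A.7}$$
Moreover $|f_g'|\le1/2$, so $F_g(\theta)=\int_t^\infty f_g\ge f_g(t)^2$. If $F_g(\theta)<1/2$, then $t>\tau_0$, and hence
$$\theta F_g'(\theta)\le F_g(\theta)^{1/2}/\tau_0.\tag{A.8}$$

**Step 3: Upper bounds on the regret.** Let $\theta^*$ be the thresholds of any competitor, and put $\psi^*=P(\theta^*)$. If $\psi^*\le\eta/3$, the required bound is immediate because $C(B)\ge1/e$.

Otherwise, for a number $\psi\in(0,\psi^*)$ chosen below, define
$$\theta_g=\frac{\alpha\psi b_g}{d_g\bar b},\qquad\bar b=\sum_gq_gb_g,\qquad r_g=\frac{\theta^*_g}{\theta_g}.$$
These thresholds are at most one and proportional to $w$, and the left side of (A.6) equals $\alpha\psi$. By Step 1, $P(\theta)\ge\psi$ implies $\Psi_\infty(w)\ge\psi$. Feasibility of $\theta^*$ gives
$$\sum_gq_gb_gr_g\le\bar b\,\psi^*/\psi.\tag{A.9}$$
Let $\mathcal G=\{g:r_g>1\}$ and $q=\sum_{g\in\mathcal G}q_g$. Only groups in $\mathcal G$ contribute positively to $\psi^*-P(\theta)$, so we may assume $q>0$.

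*Case 1: $\psi^*>\sqrt\eta$.* Fix $\epsilon>0$ and take $\psi=\psi^*-\{C(B)+\epsilon\}\eta$. Then $\nu=\psi^*/\psi-1=O(\sqrt\eta)$. By (A.9),
$$\sum_{\mathcal G}q_g(r_g-1)\le\sum_{\mathcal G}q_gb_g(r_g-1)\le B(1-q+\nu).$$
Integrating (A.7) and applying Jensen's inequality,
$$\psi^*-P(\theta)\le\eta'\sum_{\mathcal G}q_g\log r_g\le\eta'q\log\Big\{1+\frac{B(1-q+\nu)}q\Big\}\le\eta'\{C(B)+B\nu\}.$$
For large $\tau_0$ this gives $P(\theta)\ge\psi$.

*Case 2: $\eta/3<\psi^*\le\sqrt\eta$.* Take $\psi=\psi^*-\eta/6\ge\psi^*/2$. Then (A.9) gives $\sum_gq_gr_g\le2B$. The groups of $\mathcal G$ with $F_g(\theta_g^*)>\eta^{1/4}$ have total share $q'\le\eta^{1/4}$. By (A.7) and Jensen's inequality, they contribute at most $\eta'q'\log(2B/q')=o(\eta)$ to $\psi^*-P(\theta)$. By (A.8), the remaining groups contribute at most
$$\frac{\eta^{1/8}}{\tau_0}\sum_{\mathcal G}q_g\log r_g\le\frac{2B\eta^{1/8}}{\tau_0}=o(\eta).$$
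Again $P(\theta)\ge\psi$ for large $\tau_0$.

In all cases $\psi^*-\Psi_\infty(w)\le\{C(B)+\epsilon\}\eta$, uniformly over the class. This proves the upper bounds in (a) and (b).

**Step 4: Lower bounds on the regret.** Fix $q\in(0,1)$. We use two kinds of groups. *Weak* groups hold a total share $q$ of the signals. They have effect $\tau_0$ and non-null proportion $\pi_*=2\bar\Phi(\tau_0)$. Write $F$ and $d_*$ for their common values of $F_g$ and $d_g$. *Strong* groups hold the remaining signals and have an effect $\tau_1$ chosen below.

For fixed $z>0$, the p-value threshold $\pi_*z$ corresponds to $t=\tau_0-(\log z+o(1))/\tau_0$. Therefore
$$F(\pi_*z)=\tfrac12+\eta\{\log z+o(1)\}.\tag{A.10}$$
Also $d_*\pi_*\to1-\alpha$. Put $z_*=\alpha(1-q/2)/\{(1-\alpha)q\}$.

Give each strong group the threshold $\eta^2/d_g$. Choose $\tau_1\ge\tau_0$ so large that its power at this threshold is at least $1-\eta^2$. Give the weak groups the threshold $\pi_*z$, for any fixed $z<z_*$. By (A.10), these thresholds satisfy (A.6) for large $\tau_0$. Letting $z\uparrow z_*$, we obtain
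$$\sup_{w'}\Psi_\infty(w')\ge1-q/2+q\eta\{\log z_*-o(1)\}.\tag{A.11}$$

Now let $\theta$ be the thresholds of the weights under study. Write $\pi_*\bar z$ for their average over the weak groups, weighted by $q_g$. Suppose that, for a constant $\kappa\ge1$,
$$\sum_gq_gd_g\theta_g\ge\{\kappa-o(1)\}\,d_*\pi_*\bar z.\tag{A.12}$$
The function $F$ is concave, because the likelihood ratio of $|T|$ is increasing. Hence $\Psi_\infty(w)\le1-q+qF(\pi_*\bar z)$.

By (A.6) and (A.12), $\bar z$ is bounded. Then (A.10) gives $\Psi_\infty(w)\le1-q/2+o(1)$. Substituting this back into (A.6) shows that $\bar z\le qz_*/\kappa+o(1)$. Applying (A.10) once more and comparing with (A.11),
$$\mathrm{Reg}(w)\ge q\eta\{\log(\kappa/q)-o(1)\}.\tag{A.13}$$

For (a), use one weak group and one strong group with proportion $\bar\pi$. The odds thresholds are $\theta_g=\min(1,c_2b_g/d_g)$ for some $c_2\ge0$. Since $b_g,d_g\ge1$, feasibility forces $c_2\le\alpha$, and so $d_g\theta_g=c_2b_g$. The value of $b_g$ tends to $1$ in the weak group and equals $B$ in the strong group. Thus (A.12) holds with $\kappa=q+(1-q)B$. Maximizing (A.13) over $q$ gives the constant $C(B)$.

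For (c), take $q$ rational and an integer $N$ such that $qN$ is an integer. Use $N$ groups of equal size, all with proportion $\pi_*$. The weights are now determined, whatever the effects may be. Declare the $qN$ groups with the smallest weights to be weak. Their average threshold is at most the overall average, so (A.12) holds with $\kappa=1$. Letting $q\to1/e$ in (A.13) proves (c), and with it the lower bound in (b). ∎
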